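# Channel Resolvability without Identification Codes: Divisible Channels, Gaussian Channels and Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a general channel with input cost constraint, we first prove a converse lemma for the resolvability that does not count channel inputs, and so needs no finiteness, compactness or smoothness. Next, we apply it to *divisible* channels, whose output splits into pieces that are nearly independent given the input and of which any one can be spared. For these channels we obtain the exact formula for the resolvability at every error level $0\le\delta<2$, with arbitrary alphabets and without the strong converse property. Finally, we treat two classes of additive noise. For a Gaussian channel with any signal set of Shannon capacity $C$, in any dimension, the resolvability at fixed error $0<\delta<2$ is $C+O(\sqrt C+1)$ nats. For power-constrained channels with any stationary ergodic noise of finite variance and finite differential entropy rate, we give multi-letter formulas for the resolvability and the $\varepsilon$-capacity in terms of the Kronecker factor of the noise. If such a noise is weakly mixing, the strong converse holds and the resolvability equals the capacity.

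# 1 Introduction

In 1993 Han and Verdú [2] introduced the *resolvability* of a channel, the least rate of random bits from which every output distribution can be approximately reproduced. Their upper bound, the sup-information rate, comes from random coding and holds for all alphabets. Their lower bound comes from the identification codes of Ahlswede and Dueck [1]: there are doubly exponentially many well separated outputs, but only few simulators of low rate.

For finite input alphabets, Hayashi [5] completed this argument at vanishing error. At positive error he obtained upper and lower bounds whose error levels differ by a factor of two. Later work includes the strong converse for discrete memoryless channels [6], the removal of a similar factor in the identification problem with finite alphabets [7], and formulas for the resolvability of a fixed input [8].

Finiteness enters when the simulators are counted. Han [4] extended the count to real inputs by quantization, assuming bounds on the size of the constraint set and on the Fisher information. Under the strong converse property, and for errors $\delta<1$, he concluded that capacity, identification capacity and resolvability coincide. He verified the hypotheses for stationary Gaussian noise.

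This route cannot lead much further. Burnashev [9] showed that the identification capacity is infinite for the white Gaussian and Poisson channels without bandwidth constraint, so that the inequality between identification capacity and resolvability is false there. Yet some hypothesis is needed, since a channel of positive capacity can have resolvability zero (Example 4.3).

In this paper we replace the count by a different principle. Subject the channel output to a slight further degradation. A message protected by a channel code survives it. The randomness which the channel noise creates from one fixed input does not. Hence a simulator cannot leave the choice of the message to the channel, and has to pay for it with its own random bits.

After the definitions in Section 2, we make this principle precise in Section 3. In Section 4 we derive the fundamental theorem for divisible channels. It covers the peak-limited Poisson channel and finite-state channels with finite output alphabet and arbitrary input alphabet, under any cost function. We also show that for *every* general channel the sup-information rate is the limiting resolvability per copy of many parallel copies.

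In Section 5 we turn to additive noise. For Gaussian noise, all the hypotheses of [4] are removed from the resolvability theorem. For stationary ergodic noise of finite variance and finite entropy rate, under a power constraint, we determine exactly when resolvability and capacity agree: the resolvability at vanishing error equals the information capacity with the almost periodic part of the noise known at both ends.

Several ingredients are borrowed. The use of hypercontractivity to show that noise does not yield reproducible random bits goes back to Ahlswede and Gács [10] and Bogdanov and Mossel [11]. An entropy analogue of our use of the Loomis–Whitney inequality is the bound on the dual total correlation of a mixture of product measures (see Austin [12]). Weak mixing was brought into channel theory by Adler [13], and quantile formulas for the capacity of stationary channels with finite alphabets are classical [14, 15].

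## 2 Channel resolvability with input cost

A *general channel* $\mathbf W=\{W^n\}_{n=1}^\infty$ is a sequence of Markov kernels $W^n:\mathcal X^n\to\mathcal Y^n$ between standard Borel spaces. These need not be Cartesian powers; for a waveform channel $n$ is the duration. Given measurable cost functions $c_n$, put
$$\mathcal X^n(\Gamma)=\{x\in\mathcal X^n \mid c_n(x)\le n\Gamma\},$$
which we assume nonempty. An input is *admissible* if it takes values in this set.

We write $W_x$ for the output distribution due to the point $x$, and $QW$ for that due to the input distribution $Q$. The variational distance is $d(P_1,P_2)=2\sup_B|P_1(B)-P_2(B)|$. Logarithms are natural.

**Definition 2.1** Let $0\le\delta<2$. A rate $R$ is $(\delta,\Gamma)$-*achievable* if, for every sequence $Q_n$ of admissible input distributions, there are distributions $\tilde Q_n$, each uniform on a list of $M_n$ points of $\mathcal X^n(\Gamma)$, such that
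$$\limsup_{n\to\infty}d(Q_nW^n,\tilde Q_nW^n)\le\delta,\qquad \limsup_{n\to\infty}\frac1n\log M_n\le R .$$

**Definition 2.2 ($(\delta,\Gamma)$-channel resolvability)**
$$S(\delta,\Gamma|\mathbf W)=\inf\{R\mid R\text{ is }(\delta,\Gamma)\text{-achievable}\}.$$

Let $i(X;Y)=\log\frac{dP_{XY}}{d(P_X\times P_Y)}(X,Y)$ be the information density, taken to be $+\infty$ on the singular part. Define
$$F_n(R)=\sup_{X^n\text{ admissible}}\Pr\{i(X^n;Y^n)>nR\},\tag{2.1}$$
$$\overline I_\alpha(\Gamma|\mathbf W)=\inf\Big\{R\ \Big|\ \limsup_{n\to\infty}F_n(R)\le\alpha\Big\}\qquad(0\le\alpha<1).\tag{2.2}$$
Thus $\overline I_0$ is the sup-information rate $\sup_{\mathbf X}\overline I(\mathbf X;\mathbf Y)$ of [2, 4].

We shall often use the following fact. If $Z$ has density $p$, and $q\ge0$ has integral at most $c$, then
$$\Pr\{p(Z)<e^{-t}q(Z)\}\le ce^{-t}.\tag{2.3}$$

Let $C_s(\varepsilon,\Gamma|\mathbf W)$ be the supremum of the rates of transmission codes with codewords in $\mathcal X^n(\Gamma)$ and error probabilities satisfying $\limsup\varepsilon_n\le\varepsilon$. Put $C_s(\Gamma|\mathbf W)=C_s(0,\Gamma|\mathbf W)$. Two known theorems will be needed.

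**Theorem 2.1** (Verdú and Han [3]; see [4, Section 2]) For $0\le\varepsilon<1$,
$$C_s(\varepsilon,\Gamma|\mathbf W)=\sup\Big\{R\ \Big|\ \liminf_{n\to\infty}F_n(R)\ge1-\varepsilon\Big\}.$$
The strong converse property holds if and only if $C_s(\Gamma|\mathbf W)=\overline I_0(\Gamma|\mathbf W)$.

**Theorem 2.2 (Direct theorem)** (Hayashi [5, Lemma 2]) Let $X\sim Q$, and let $\tilde Q$ be the empirical distribution of $M$ independent copies of $X$. Then, for every $\gamma$,
$$\mathrm E\,d(QW,\tilde QW)\le2\Pr\{i(X;Y)>\gamma\}+\sqrt{e^\gamma/M}.\tag{2.4}$$
Consequently $S(\delta,\Gamma|\mathbf W)\le\overline I_{\delta/2}(\Gamma|\mathbf W)$ for every general channel.

## 3 Key lemma

In this section we fix one channel $W:\mathcal X\to\mathcal Y$. Let $T:\mathcal Y\to\mathcal V$ be a further kernel, the degradation. For a measurable set $D\subset\mathcal V$ and $0<\theta<1$ put
$$D^\theta=\{y\in\mathcal Y\mid T(D|y)\ge\theta\}.$$

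**Definition 3.1** Let $\kappa>0$. The kernel $T$ *erodes* $W$ with parameters $(\theta,\kappa,K,\eta)$ if for every $x\in\mathcal X$ there are a probability distribution $\pi_x$ on $\mathcal V$ and a set $B_x\subset\mathcal Y$ with $W_x(B_x)\le\eta$ such that
$$W_x(D^\theta\setminus B_x)\le K\,\pi_x(D)^{1+\kappa}\qquad(\forall D\subset\mathcal V).\tag{3.1}$$

This condition concerns each input point separately. It involves neither the number of inputs nor the way in which $W_x$ varies with $x$.

**Lemma 3.1** Suppose that $T$ erodes $W$ with parameters $(\theta,\kappa,K,\eta)$. Let $X$ be any input, let $Y$ be its output via $W$, and let $V$ be the output via $T$ due to $Y$. Let $A_x$ be the set of $v$ for which the information density of $(X,V)$ at $(x,v)$ exceeds $\gamma$, and put
$$\alpha=\Pr\Big\{T(A_X|Y)\ge\frac{1+\theta}2\Big\}.$$
Then for every positive integer $M$ there is an input distribution $Q$ such that
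$$\frac12d(QW,\tilde QW)\ \ge\ \alpha-\frac{2Me^{-\gamma}}{1-\theta}-\frac{M'L}{M}-KL^{-\kappa}-\eta\tag{3.2}$$
for all $L\ge1$, all $M'$, and all distributions $\tilde Q$ supported on at most $M'$ points of $\mathcal X$. The distribution $Q$ can be supported in any set that contains $X$ almost surely.

*Proof:*

Let $X_1,\dots,X_M$ be independent copies of $X$, and define the disjoint sets
$$D_m=A_{X_m}\setminus\bigcup_{m'\ne m}A_{X_{m'}}.$$
Let $Y_m$ be the output due to $X_m$. Under $P_X\times P_V$ the information density exceeds $\gamma$ with probability at most $e^{-\gamma}$. Hence
$$\mathrm E\,T\Big(\bigcup_{m'\ne m}A_{X_{m'}}\Big|Y_m\Big)\le Me^{-\gamma}.$$
By Markov's inequality, the random variable on the left exceeds $(1-\theta)/2$ with probability at most $2Me^{-\gamma}/(1-\theta)$. Therefore some realization $x_1,\dots,x_M$ satisfies
$$\frac1M\sum_{m=1}^MW_{x_m}(D_m^\theta)\ge\alpha-\frac{2Me^{-\gamma}}{1-\theta}.\tag{3.3}$$
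Let $Q$ be uniform on this list.

Given $\tilde Q$, call $m$ *heavy* if $\pi_x(D_m)>1/L$ for some $x$ in the support of $\tilde Q$. Since the $D_m$ are disjoint, at most $M'L$ indices are heavy. Let $\mathcal B$ be the union of the sets $D_m^\theta$ over the indices that are not heavy. By (3.3),
$$QW(\mathcal B)\ge\alpha-\frac{2Me^{-\gamma}}{1-\theta}-\frac{M'L}M .$$
On the other hand, for each $x$ in the support of $\tilde Q$, (3.1) gives
$$W_x(\mathcal B)\le\eta+K\sum_{m\text{ not heavy}}\pi_x(D_m)^{1+\kappa}\le\eta+KL^{-\kappa}.$$
The same bound holds for $\tilde QW(\mathcal B)$, and (3.2) follows. □

We shall use two kinds of degradation. For $y=(y_1,\dots,y_k)$, let $y_{-j}$ denote $y$ with its $j$-th component deleted.

**Lemma 3.2** Let $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_k$ with $k\ge2$. Suppose that for every $x$ there are a product probability distribution $\nu_x$ and a set $B_x$ with $W_x(B_x)\le\eta$ such that $W_x\le K\nu_x$ outside $B_x$. Let $T$ map $y$ to $(j,y_{-j})$, where $j$ is uniform on $\{1,\dots,k\}$. Then $T$ erodes $W$ with parameters $(1-\frac1{2k},\frac1{k-1},K,\eta)$, and in Lemma 3.1
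$$\alpha=\Pr\{i(X;Y_{-j})>\gamma\text{ for all }j\}.\tag{3.4}$$

*Proof:*

A set $D\subset\mathcal V$ is a family of sets $D_{(j)}\subset\prod_{l\ne j}\mathcal Y_l$. Since $T(D|y)$ is a multiple of $1/k$, we have $y\in D^\theta$ exactly when $y_{-j}\in D_{(j)}$ for all $j$. The same observation gives (3.4).

The Loomis–Whitney inequality for product measures [16, 17], followed by the arithmetic–geometric mean inequality, yields
$$\nu_x(D^\theta)^{k-1}\le\prod_{j=1}^k\nu_x\{y_{-j}\in D_{(j)}\}\le\big(\nu_xT(D)\big)^k .$$
Thus (3.1) holds with $\pi_x=\nu_xT$. □

**Lemma 3.3** Let $W$ be the channel $Y=x+Z$, where $x\in\ell_2$ and $Z$ is a sequence of independent standard Gaussian variables. Let $T$ be given by $V=\rho Y+\sqrt{1-\rho^2}\,Z'$, where $0<\rho<1$ and $Z'$ is an independent copy of $Z$. Then $T$ erodes $W$ with parameters $(\frac12,\frac{1-\rho^2}2,4,0)$.

*Proof:*

Put $\pi_x=W_xT$. Given $x$, the sequences $Y-x$ and $V-\rho x$ are standard Gaussian with correlation $\rho$. Nelson's hypercontractive inequality [18] states that $\|\mathrm E[\varphi(V)|Y]\|_2\le\|\varphi(V)\|_{1+\rho^2}$ for every $\varphi$. Taking the indicator of $D$ as $\varphi$, we obtain
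$$W_x(D^{1/2})\le4\,\mathrm E\,T(D|Y)^2\le4\,\pi_x(D)^{2/(1+\rho^2)}.$$
Finally, $2/(1+\rho^2)\ge1+(1-\rho^2)/2$. □

## 4 Fundamental theorem

We return to a general channel. A *splitting into $k$ pieces* is, for each $n$, a possibly random map from $Y^n$ to a $k$-tuple $U=(U_1,\dots,U_k)$.

**Definition 4.1** The channel $\mathbf W$ is *divisible* under the cost constraint $\Gamma$ if for every $\epsilon>0$ there are $k\ge2$ and a splitting into $k$ pieces with the following two properties.

(A) There are $K_n=e^{o(n)}$ and $\eta_n\to0$ such that, for every $x\in\mathcal X^n(\Gamma)$, the distribution of $U$ given $x$ is at most $K_n\nu_x$ outside a set of probability at most $\eta_n$. Here $\nu_x=\nu_{x,1}\times\dots\times\nu_{x,k}$ is some product probability distribution.

(B) For every sequence of admissible inputs and every $j$,
$$\lim_{n\to\infty}\Pr\{i(X^n;U_{-j})<i(X^n;Y^n)-n\epsilon\}=0 .$$

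Property (B) is usually checked by showing that a single piece carries little information.

**Lemma 4.1** Suppose that (A) holds and that $Y^n$ is a function of $U$. Suppose also that the distribution of $U$ given $x$ and the distribution $\nu_x$ have jointly measurable densities with respect to a fixed product measure. If there are probability densities $r_j$, depending on $n$ but not on $x$, such that
$$\sup_{x\in\mathcal X^n(\Gamma)}\Pr\{\nu_{x,j}(U_j)>e^{n\epsilon/2}r_j(U_j)\mid X^n=x\}\to0\qquad(j=1,\dots,k),\tag{4.1}$$
then (B) holds.

*Proof:*

Write $X=X^n$, and let $p_x$ and $p$ denote conditional and unconditional densities. Since each of $Y^n$ and $U$ is obtained from the other without knowledge of $X$, we have $i(X;Y^n)=i(X;U)$. By (A), (4.1) and two applications of (2.3), with probability tending to one,
$$p_X(U)\le K_n\nu_X(U),\qquad \nu_{X,j}(U_j)\le e^{n\epsilon/2}r_j(U_j),$$
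$$\prod_{l\ne j}\nu_{X,l}(U_l)\le e^{\sqrt n}p_X(U_{-j}),\qquad p(U_{-j})\,r_j(U_j)\le e^{\sqrt n}p(U).$$
Together these give $i(X;U)\le i(X;U_{-j})+n\epsilon/2+o(n)$. □

**Theorem 4.1 (Fundamental theorem)** Let $\mathbf W$ be a general channel with arbitrary alphabets that is divisible under the cost constraint $\Gamma$. Then, for all $0\le\delta<2$,
$$S(\delta,\Gamma|\mathbf W)=\overline I_{\delta/2}(\Gamma|\mathbf W).\tag{4.2}$$

*Proof:*

By Theorem 2.2 only the converse is needed, and we may assume $\overline I_{\delta/2}>0$. Let $0<4\epsilon<R<\overline I_{\delta/2}$. By (2.2) there are $\alpha_0>\delta/2$ and admissible inputs such that
$$\Pr\{i(X^n;Y^n)>nR\}\ge\alpha_0$$
for infinitely many $n$. We consider only these $n$.

Take the splitting that belongs to $\epsilon$. Apply Lemmas 3.1 and 3.2 to the channel from $\mathcal X^n(\Gamma)$ to $U$, with
$$\gamma=n(R-\epsilon),\qquad M=\lceil e^{n(R-2\epsilon)}\rceil,\qquad L=e^{n\epsilon},\qquad M'\le e^{n(R-4\epsilon)}.$$
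By (B) and (3.4), $\alpha\ge\alpha_0-o(1)$. The four subtracted terms in (3.2) tend to zero. In particular,
$$K_nL^{-\kappa}=e^{o(n)-n\epsilon/(k-1)}\to0.$$

Passing from $Y^n$ to $U$ does not increase the variational distance. We therefore obtain admissible distributions $Q_n$ such that
$$d(Q_nW^n,\tilde QW^n)\ge2\alpha_0-o(1)$$
for every admissible $\tilde Q$ supported on at most $e^{n(R-4\epsilon)}$ points. Since $2\alpha_0>\delta$, it follows that $S(\delta,\Gamma|\mathbf W)\ge R-4\epsilon$. Now let $\epsilon\downarrow0$ and $R\uparrow\overline I_{\delta/2}$. □

Since $C_s(\Gamma|\mathbf W)\le\overline I_\alpha\le\overline I_0$ for all $0\le\alpha<1$, Theorem 2.1 gives the following.

**Corollary 4.1** If $\mathbf W$ is divisible and satisfies the strong converse property under the cost constraint $\Gamma$, then $S(\delta,\Gamma|\mathbf W)=C_s(\Gamma|\mathbf W)$ for all $0\le\delta<2$.

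**Example 4.1** Consider a finite-state channel with $s$ states, a finite output alphabet $\mathcal Y$, an arbitrary input alphabet and an arbitrary cost function. No indecomposability is assumed. Split the output into $k$ consecutive blocks of nearly equal length. Let $\nu_{x,j}$ be the distribution of the $j$-th block when its initial state is uniform. Then (A) holds with $K_n=s^k$ and $\eta_n=0$. With $r_j$ uniform, $\nu_{x,j}/r_j\le|\mathcal Y|^{\lceil n/k\rceil}$, which gives (4.1) for large $k$. Hence (4.2) holds. □

**Example 4.2** Consider the Poisson channel on $[0,n]$ with intensity $x(t)+\lambda_0$, where $0\le x(t)\le A$, under any additional cost constraint. Assign each arrival independently and uniformly to one of $k$ pieces. Given $x$, the pieces are independent Poisson processes, so (A) holds. The density of each piece with respect to the Poisson process of rate $b=(A+\lambda_0)/k$ is at most $e^{nb}$. This gives (4.1) for large $k$, and hence (4.2).

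For instance, let $\lambda_0=0$ and impose only the peak constraint. The capacity is $A/e$ [19]. The log-likelihood ratio against the Poisson process of rate $A/e$ has mean
$$nA/e+\int_0^n x(t)\log\frac{x(t)}A\,dt\le nA/e$$
and variance $O(n)$. By Chebyshev's inequality and (2.3), $\overline I_0\le A/e$. Thus the resolvability is $A/e$ for all $0\le\delta<2$, whereas the identification capacity is infinite [9]. □

**Example 4.3** Let $\mathcal X=\mathbf R$ and $\mathcal Y=\{0,1\}$. Let the first input letter be the index of a rational probability distribution on $\{0,1\}^n$, from which the channel draws its output. Then $C_s=\overline I_0=\log2$, but the resolvability is zero. The splitting into time blocks satisfies (B), and the splitting that puts the whole output into one piece satisfies (A). So neither property suffices alone. □

The defect in Example 4.3 disappears under parallel use, and this is so for every channel. Let $\mathbf W^{\otimes k}$ consist of $k$ independent copies of $\mathbf W$, each subject to the cost constraint $\Gamma$.

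**Theorem 4.2** For every general channel $\mathbf W$ and every $k\ge2$,
$$(k-1)\,\overline I_0(\Gamma|\mathbf W)\le S(0,\Gamma|\mathbf W^{\otimes k})\le k\,\overline I_0(\Gamma|\mathbf W).$$

*Proof:*

Apply (2.3) to the joint output distribution and the product of its $k$ marginals. With probability tending to one, the joint information density is then at most $\sqrt n$ plus the sum of the $k$ individual ones. The upper bound follows from Theorem 2.2.

Let $0<R<\overline I_0$. There are $\alpha_0>0$ and inputs with $\Pr\{i(X^n;Y^n)>nR\}\ge\alpha_0$ for infinitely many $n$. Use these inputs independently on the $k$ copies, and take the $k$ outputs as the pieces. Lemma 3.2 applies with $K=1$ and $\eta=0$, and (3.4) is at least $\alpha_0^k$ for $\gamma=n(k-1)R$. The lower bound follows from Lemma 3.1 as in the proof of Theorem 4.1. □

The lower bound is attained in Example 4.3. There a simulator can draw the outputs of $k-1$ copies itself and give the conditional distribution to the last copy.

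## 5 Resolvability and capacity for channels with additive noise

### 5.1 Gaussian channels

Let $\mathcal X$ be any nonempty Borel subset of $\ell_2$, and let $Y=x+Z$ be as in Lemma 3.3. After whitening, this is the general channel with additive Gaussian noise whose signals lie in the Cameron–Martin space of the noise. The noise may be coloured or nonstationary, and time may be discrete or continuous. The cost constraint is absorbed into $\mathcal X$.

Let $C=\sup I(X;Y)$, the supremum being over finitely supported inputs in $\mathcal X$. By lower semicontinuity of the mutual information, this is also the supremum over all inputs. Let $M(\delta)$ be the least number such that every output distribution is within $\delta$ of the output due to a uniform list of at most $M(\delta)$ points of $\mathcal X$.

We first show that the information density concentrates on the scale $\sqrt C$, whatever the dimension and the energy of the signals. Polyanskiy and Verdú [20] used the Poincaré inequality in this way for the power-constrained channel.

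**Lemma 5.1** Let $C<\infty$, let $X$ be finitely supported in $\mathcal X$, and put $\Delta(x)=D(W_x\|P_Y)$. Then
$$\Pr\{\Delta(X)>C+t\}\le e^{-t}\quad(t\ge0),\qquad \mathrm E\big(i(X;Y)-\Delta(X)\big)^2\le2C.\tag{5.1}$$
Moreover, $I(X;\rho X+Z)\ge\rho^2I(X;Y)$ for $0<\rho<1$.

*Proof:*

Suppose that the event $\{\Delta(X)>C+t\}$ has probability $p>0$. Let $X'$ be $X$ conditioned on this event, with output $Y'$. Since $P_{Y'}\le P_Y/p$,
$$C\ge I(X';Y')=\mathrm E\Delta(X')-D(P_{Y'}\|P_Y)\ge C+t+\log p .$$
This proves the first inequality.

For the rest we may project onto the finite-dimensional span of the support of $X$. The gradient of $z\mapsto i(x;x+z)$ is $x-\mathrm E[X|Y=x+z]$. The Gaussian Poincaré inequality, $\operatorname{Var}\varphi(Z)\le\mathrm E\|\nabla\varphi(Z)\|^2$, therefore gives
$$\mathrm E\big(i(X;Y)-\Delta(X)\big)^2\le\mathrm{mmse}(1).$$
Here $\mathrm{mmse}(s)$ is the minimum mean square error in estimating $X$ from $\sqrt sX+Z$, and it is nonincreasing in $s$. By [21],
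$$I(X;\sqrt sX+Z)=\frac12\int_0^s\mathrm{mmse}(s')\,ds'.$$
Hence $\mathrm{mmse}(1)\le2I(X;Y)\le2C$. The last claim follows from concavity in $s$. □

**Theorem 5.1** For every $0<\delta<2$ there is a constant $b_\delta$, depending only on $\delta$, such that every Gaussian channel as above with $C<\infty$ satisfies
$$|\log M(\delta)-C|\le b_\delta(\sqrt C+1).\tag{5.2}$$
If $C=\infty$, then $M(\delta)=\infty$. The lower bound remains valid if the simulator may use arbitrary weights and arbitrary points of $\ell_2$.

*Proof:*

*Direct part.* Since $d(W_x,W_{x'})\le\|x-x'\|$ and $\mathcal X$ is separable, every output is arbitrarily close to the output of a finitely supported input. For such an input, (5.1) gives
$$\Pr\{i(X;Y)>C+2t\}\le e^{-t}+2C/t^2.$$
By (2.4), some list of $\lceil e^{C+3t}\rceil$ points achieves distance at most
$$2e^{-t}+4C/t^2+e^{-t/2}.\tag{5.3}$$
This is below $\delta/2$ when $t$ is a sufficiently large multiple of $\sqrt C+1$.

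*Converse part.* We may assume $C\ge4$, and we first let $C<\infty$. Take $T$ as in Lemma 3.3 with $\rho^2=1-1/\sqrt C$. The channel from $X$ to $V$ is the Gaussian channel with signal set $\rho\mathcal X$. By Lemma 5.1, its capacity $C'$ satisfies $C-\sqrt C\le C'\le C$.

Choose a finitely supported $X$ with $I(X;V)\ge C'-1$, and apply (5.1) to this channel. We get $\mathrm E(\Delta(X)-C')^+\le1$, and hence $\mathrm E(C'-\Delta(X))^+\le2$. Therefore
$$\mathrm E\big(C'-i(X;V)\big)^+\le2+\sqrt{2C}.$$
Put $\gamma=C'-t$. Two applications of Markov's inequality show that in Lemma 3.1
$$\alpha\ge1-4(2+\sqrt{2C})/t .$$

Suppose that $1\le M'\le e^{\gamma-3t}$. Apply Lemma 3.1 with input set $\ell_2$, $M=\lceil e^{\gamma-t}\rceil$ and $L=e^t$. It gives a distribution $Q$ on $\mathcal X$ such that
$$\frac12d(QW,\tilde QW)\ge1-\frac{4(2+\sqrt{2C})}t-9e^{-t}-4e^{-t/(2\sqrt C)}$$
for every $\tilde Q$ supported on at most $M'$ points of $\ell_2$. The right-hand side exceeds $\delta/2$ when $t$ is a sufficiently large multiple of $\sqrt C$. Thus $\log M(\delta)\ge C-\sqrt C-4t$.

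If $C=\infty$, apply this argument to finite subsets of $\mathcal X$ of arbitrarily large capacity. □

**Corollary 5.1** Let $\mathbf W$ be any sequence of Gaussian channels as above, with any cost function. Let $C_n$ be the supremum of $I(X^n;Y^n)$ over admissible inputs. Then, for all $0\le\delta<2$,
$$S(\delta,\Gamma|\mathbf W)=\limsup_{n\to\infty}\frac{C_n}n .$$

*Proof:*

The converse follows from Theorem 5.1 at any level in $(\delta,2)$. For the direct part we may assume $C_n=O(n)$. Then (5.3) tends to zero with $t=n\epsilon$, for every $\epsilon>0$. □

**Example 5.1** Consider the white Gaussian waveform channel with two-sided noise spectral density $N_0/2$, power $P$ and no bandwidth constraint. Here $C_n=nP/N_0$. The resolvability is therefore $P/N_0$ for all $0\le\delta<2$, although the identification capacity is infinite [9]. □

### 5.2 Channels with stationary noise

We now drop the Gaussian assumption. Let $\sigma$ be an invertible ergodic measure-preserving transformation of a standard probability space $\Omega$, and let $Z_l=Z_0\circ\sigma^l$ be a real process. Every stationary ergodic real process has this form. Writing $h(\cdot)$ for differential entropy, we assume throughout that
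$$\mathrm EZ_0^2<\infty,\qquad \bar h\equiv\lim_{n\to\infty}\frac1nh(Z^n)>-\infty .\tag{5.4}$$
The channel $\mathbf W$ is
$$Y^n=X^n+Z^n,\qquad\|X^n\|^2\le nP,\tag{5.5}$$
where $P>0$ and the input is independent of the noise system. No regularity of the density $f_n$ of $Z^n$ is assumed.

We use three facts from ergodic theory. The first is Barron's theorem [22]:
$$-\frac1n\log f_n(Z^n)\to\bar h\quad\text{almost surely}.\tag{5.6}$$

The second is the Halmos–von Neumann theorem (see [23]). The eigenfunctions of $\sigma$ generate the same $\sigma$-field as a random element $\Theta$ of a compact metrizable abelian group $G$. This element has the Haar distribution, and $\Theta\circ\sigma=\Theta+a$ for some $a\in G$ whose multiples are equidistributed. The rotation by $a$ is called the *Kronecker factor*, and it has zero entropy. We call $\Theta$ the *phase*. The system is *weakly mixing* exactly when $G$ is trivial.

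The third is the Koopman–von Neumann theorem (see [23]). If $\varphi\in L_2(\Omega)$ is real and $\mathrm E[\varphi|\Theta]=0$, then
$$\frac1n\sum_{l=0}^{n-1}\big|\mathrm E[\varphi\cdot\varphi\circ\sigma^l]\big|\to0 .\tag{5.7}$$

**Lemma 5.2** The channel (5.5) is divisible.

*Proof:*

Split the output into $k$ consecutive blocks of nearly equal length, and let $\nu_x$ be the product of their distributions given $x$. The logarithm of the ratio of $W^n_x$ to $\nu_x$ at $x+Z^n$ does not depend on $x$. By (5.6) and stationarity it is $o(n)$ in probability. This gives (A).

Let $r_j$ be the centred Gaussian density with covariance $k$ times the identity. We have $\|U_j\|^2\le2nP+2\|Z^n\|^2$. Hence, uniformly in $x$ and in probability,
$$\log\frac{\nu_{x,j}(U_j)}{r_j(U_j)}\le\frac nk\Big(-\bar h+\frac12\log(2\pi k)+P+\mathrm EZ_0^2\Big)+o(n).$$
For large $k$ this gives (4.1). □

It remains to evaluate $F_n(R)$. We write $dg$ and $|\cdot|$ for the Haar measure. Fix a block length $m$, and let $\mu_g$ be the distribution of $Z^m$ given $\Theta=g$. Write $x_{[l]}=(x_{l+1},\dots,x_{l+m})$. Given $\Theta=u$, the block $Z_{[l]}$ has distribution $\mu_{u+la}$.

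**Definition 5.1** A *schedule* of length $m$ is a Markov kernel $\mathsf Q=(Q_g)_{g\in G}$ from $G$ to $\mathbf R^m$ such that $\int dg\int\|x\|^2Q_g(dx)\le mP$. Its rate at phase error $u\in G$ is
$$I_{\mathsf Q}(u)=\frac1m\int_GI(Q_g,\mu_{g+u})\,dg,$$
where $I(Q,\mu)=I(X;X+Z)$ for independent $X\sim Q$ and $Z\sim\mu$. Put
$$F(R)=\sup_{m,\mathsf Q}\big|\{u\in G\mid I_{\mathsf Q}(u)>R\}\big| .\tag{5.8}$$

Let $\xi$ be a measurable function on $G$ with finitely many values. Subadditivity of entropy and stationarity give
$$h(Z^{rm})\le H\big(\xi(\Theta),\xi(\Theta+ma),\dots,\xi(\Theta+(r-1)ma)\big)+r\,h(Z^m|\xi(\Theta)).$$
The first term on the right is $o(r)$, because the rotation has zero entropy. Dividing by $r$ and then refining $\xi$, we obtain $h(Z^m|\Theta)\ge m\bar h$.

In particular, $\mu_g$ has a density $f(\cdot|g)$ for almost every $g$, and
$$m\,I_{\mathsf Q}(u)=H_{\mathsf Q}(u)-h(Z^m|\Theta),\qquad H_{\mathsf Q}(u)\equiv\int_Gh(Q_g*\mu_{g+u})\,dg .\tag{5.9}$$

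**Lemma 5.3** For every schedule, $I_{\mathsf Q}$ is lower semicontinuous. Moreover, $\liminf_{n\to\infty}F_n(R)\ge F(R)$ for all $R$.

*Proof:*

Call a bounded measurable function $q(g,x,y)$ a *metric* if $\int e^{q(g,x,y)}Q_g(dx)\le1$ for all $g$ and $y$. Put
$$J_q(u)=\frac1m\int dg\int Q_g(dx)\int f(z|g+u)\,q(g,x,x+z)\,dz .$$
Translations are continuous in $L_1(G\times\mathbf R^m)$, so $J_q$ is continuous.

The variational formula for the divergence gives $J_q\le I_{\mathsf Q}$. Conversely, fix $u$, and let $\iota(g,x,y)$ be the information density for input $Q_g$ and noise $\mu_{g+u}$, set equal to zero where the output density is zero or infinite. Then
$$q=\log\big(\epsilon+(1-\epsilon)\min\{e^\iota,1/\epsilon\}\big)$$
is a metric, and $q\ge\log(1-\epsilon)+\min\{\iota,\log(1/\epsilon)\}$. Letting $\epsilon\downarrow0$ shows that $I_{\mathsf Q}=\sup_qJ_q$. This proves lower semicontinuity.

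The open set $\{I_{\mathsf Q}>R\}$ is a countable union of sets $\{J_q>R\}$. We can therefore choose finitely many metrics $q_1,\dots,q_s$ and $0<\epsilon<1$ so that the set
$$\mathcal U=\Big\{u\ \Big|\ (1-\epsilon)\max_{1\le j\le s}J_{q_j}(u)>R\Big\}$$
has measure at least $|\{I_{\mathsf Q}>R\}|$ minus an arbitrarily small amount. It suffices to prove $\liminf F_n(R)\ge|\mathcal U|$.

Since $\sigma^m$ need not be ergodic, we stagger the blocks as in [24, Section 9.8]. Put $b=\lfloor(1-\epsilon)n/m^2\rfloor$ and
$$\mathcal L=\{r(bm+1)+jm\mid0\le r<m,\ 0\le j<b\}.$$
The blocks $[l]$, $l\in\mathcal L$, are disjoint, and they lie in $\{1,\dots,n\}$ for large $n$.

For any measure-preserving $\hat\sigma$ and integrable $\varphi$, the average of $\varphi\circ\hat\sigma^l$ over $l\in\mathcal L$ converges in $L_1$ to the conditional expectation of $\varphi$ on the invariant sets of $\hat\sigma$. Indeed, let $\varphi^*$ be the limit of the ergodic averages of $\varphi$ for $\hat\sigma^m$. For fixed $r$ the average over $j$ tends to $\varphi^*\circ\hat\sigma^r$, and the mean of these $m$ functions is that conditional expectation.

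Let $\Theta'$ be a Haar-distributed guess of the phase, independent of the noise. Given $\Theta'$, draw the blocks $X_{[l]}\sim Q_{\Theta'+la}$, $l\in\mathcal L$, independently, and set the other letters to zero. We realize these draws by means of an auxiliary i.i.d. sequence indexed by $l\in\mathbf Z$.

The phase error $u=\Theta-\Theta'$ is shift invariant, Haar-distributed and independent of the noise system. For fixed $u$, the joint system is the product of $\sigma$ and a Bernoulli shift, which is ergodic. Hence $\frac1n\|X^n\|^2$ converges in probability to a constant not exceeding $(1-\epsilon)P$. Likewise, for each metric,
$$\frac1n\Lambda_q\to(1-\epsilon)J_q(u)\ \text{ in probability},\qquad\Lambda_q\equiv\sum_{l\in\mathcal L}q(\Theta'+la,X_{[l]},Y_{[l]}).\tag{5.10}$$

Condition $(\Theta',X^n)$ on the event $\|X^n\|^2\le nP$, whose probability tends to one. The input becomes admissible, and (5.10) is preserved. By the definition of a metric, $e^{\Lambda_q}$ has expectation at most $2$ under $P_{\Theta'X^n}\times P_{Y^n}$ for large $n$. Since $i(\Theta',X^n;Y^n)=i(X^n;Y^n)$, (2.3) gives
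$$\Pr\{i(X^n;Y^n)<\Lambda_q-\sqrt n\}\le2e^{-\sqrt n}.$$
Applying this and (5.10) to $q_1,\dots,q_s$, we obtain $\liminf F_n(R)\ge|\mathcal U|$. □

The next lemma says that no input, however nonstationary, does better than to guess the phase. Its proof conditions on the event of success, as in the change of measure arguments of [25].

**Lemma 5.4** If $R'<R$, then $\limsup_{n\to\infty}F_n(R)\le F(R')$.

*Proof:*

Put $\alpha=\limsup F_n(R)$, which we may assume positive. Let $\epsilon=(R-R')/3$, and fix $m$ with $h(Z^m)\le m(\bar h+\epsilon)$. We pass to subsequences without changing notation.

*Step 1: reduction to one schedule.* Choose admissible inputs with $\Pr\{i(X^n;Y^n)>nR\}\to\alpha$, and let $p_n$ be the output density. Put
$$B_n=\{y\mid p_n(y)\le e^{-n(R+\bar h-\epsilon)}\}.$$
Since $i(X^n;Y^n)=\log f_n(Z^n)-\log p_n(Y^n)$, (5.6) gives $\Pr\{Y^n\in B_n\}\ge\alpha-o(1)$.

Let $n'=n-m+1$. Define the *type* of an admissible point $x$ as the probability measure
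$$\tau_x=\frac1{n'}\sum_{l=0}^{n'-1}\delta_{(la,\,x_{[l]})}\qquad\text{on }G\times\mathbf R^m .$$
Its second moment on $\mathbf R^m$ is at most $mPn/n'$. Hence all types lie in one weakly compact metrizable set. Divide this set into at most $n$ Borel cells whose diameters tend to zero.

The cells of probability below $n^{-2}$ have total probability at most $1/n$. So some cell of probability at least $n^{-2}$ gives the event $\{Y^n\in B_n\}$ conditional probability at least $\alpha-o(1)$. From now on $X^n$ is conditioned on this cell. It is still independent of the noise, and the density of $Y^n$ is at most $n^2p_n$.

Along a subsequence the cells converge to a single measure $\tau$. Its first marginal is the Haar measure, and its second moment is at most $mP$. Thus $\tau(dg,dx)=dg\,Q_g(dx)$ for a schedule $\mathsf Q$. Put
$$\mathcal U=\{u\mid H_{\mathsf Q}(u)\le m(R+\bar h-2\epsilon)\},\qquad A_n=\{Y^n\in B_n,\ \Theta\in\mathcal U\}.$$

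It suffices to show that $\Pr(A_n)\to0$. Indeed, the complement of $\mathcal U$ then has measure at least $\alpha$, and on it (5.9) gives $I_{\mathsf Q}>R-3\epsilon=R'$. Suppose to the contrary that $\Pr(A_n)\ge\beta>0$ along a subsequence. Let $\Pr'$ denote probability conditional on $A_n$.

*Step 2: the limiting distribution of a block.* Let $l$ be uniform on $\{0,\dots,n'-1\}$ and independent of everything else. Let $\lambda_n$ be the distribution of $(\Theta,la,X_{[l]},Z_{[l]})$ under $\Pr'$. These distributions have bounded second moments and are therefore tight.

The first marginal of $\lambda_n$ is at most $1/\beta$ times the Haar measure restricted to $\mathcal U$. Along a subsequence it converges weakly to a distribution $w$ with the same bound. We claim that
$$\lambda_n\to\lambda\equiv w(du)\,dg\,Q_g(dx)\,\mu_{g+u}(dz)\qquad\text{weakly}.\tag{5.11}$$

It suffices to integrate products $\varphi_0(u)\varphi_1(g,x)\varphi_2(z)$ of continuous functions bounded by one. Put $\psi(g)=\int\varphi_2\,d\mu_g$ and $\varphi=\varphi_2(Z^m)-\psi(\Theta)$, so that $\mathrm E[\varphi|\Theta]=0$. Under $\Pr$ the input is independent of the noise. Hence, by (5.7),
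$$\mathrm E\Big(\frac1{n'}\sum_l\varphi_1(la,X_{[l]})\,\varphi\circ\sigma^l\Big)^2\le\frac1{n'^2}\sum_{l,l'}\big|\mathrm E[\varphi\cdot\varphi\circ\sigma^{l-l'}]\big|\to0 .$$
Since $\Pr'\le\Pr/\beta$, we may replace $\varphi_2(Z_{[l]})$ by $\psi(\Theta+la)$ in the integral against $\lambda_n$.

Next, replace $\psi$ by a continuous function $\psi'$. This changes the integrals against $\lambda_n$ and $\lambda$ by at most $\|\psi-\psi'\|_{L_1(G)}/\beta$, which can be made arbitrarily small. For each $u$, uniformly over the points $x$ whose type lies in the chosen cell,
$$\int\varphi_1(g,x')\,\psi'(u+g)\,\tau_x(dg,dx')\to\int\varphi_1(g,x')\,\psi'(u+g)\,\tau(dg,dx').$$
The limit is continuous in $u$. Dominated convergence and the weak convergence to $w$ now give (5.11).

*Step 3: comparison of entropies.* Let $h'$ denote differential entropy under $\Pr'$. The density of $Y^n$ under $\Pr'$ vanishes outside $B_n$ and is at most $n^2p_n/\beta$. Therefore
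$$h'(Y^n)\ge n(R+\bar h-\epsilon)-O(\log n).\tag{5.12}$$

Let $\xi$ label a finite partition of $G$ into sets whose boundaries have Haar measure zero. Conditioning on $\xi(\Theta)$ lowers $h'(Y^n)$ by at most a constant.

For each residue $r$ modulo $m$, cut $Y^n$ into the blocks $Y_{[l]}$ with $l\equiv r$ and at most $2m$ remaining letters. These letters have second moments $O(n)$, and hence entropy at most $O(\log n)$. Summing the subadditivity bound over $r$ gives
$$m\,h'(Y^n)\le\sum_{l=0}^{n'-1}h'\big(Y_{[l]}\,\big|\,\xi(\Theta)\big)+O(\log n)\le n'\,h_{\lambda_n}\big(x+z\,\big|\,\xi(u),\xi(g)\big)+O(\log n).$$

The last conditional entropy is upper semicontinuous along (5.11). To see this, put $\Xi=(\xi(u),\xi(g))$ and $y=x+z$, and let $r_0$ be the product Laplace density on $\mathbf R^m$. Then
$$h(y|\Xi)=\mathrm E[-\log r_0(y)]-D(P_{\Xi y}\|P_\Xi\times r_0).$$
The pair $(\Xi,y)$ converges in distribution, since the boundaries of the partition are null for $w$ and for the Haar measure. The first term converges because second moments are bounded. The divergence is lower semicontinuous. With (5.12) we obtain
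$$h_\lambda\big(x+z\,\big|\,\xi(u),\xi(g)\big)\ge m(R+\bar h-\epsilon).$$

Finally, let $\xi$ run through a refining sequence of such partitions that generates the Borel sets. The left-hand side decreases to
$$h_\lambda(x+z\,|\,u,g)=\int H_{\mathsf Q}(u)\,w(du).$$
This is at most $m(R+\bar h-2\epsilon)$, because $w(\mathcal U)=1$. We have reached a contradiction. □

Combining Lemmas 5.2–5.4 with Theorems 2.1 and 4.1, we obtain the following theorem.

**Theorem 5.2** Let $\mathbf W$ be the power-constrained channel (5.5) with stationary ergodic noise satisfying (5.4), and let $F$ be given by (5.8). Then, for all $0\le\delta<2$ and $0\le\varepsilon<1$,
$$S(\delta,P|\mathbf W)=\inf\{R\mid F(R)\le\delta/2\},\tag{5.13}$$
$$C_s(\varepsilon,P|\mathbf W)=\sup\{R\mid F(R)\ge1-\varepsilon\}.\tag{5.14}$$

To state two corollaries, define
$$\overline C(P)=\sup_m\ \sup_{\mathrm E\|X^m\|^2\le mP}\frac1mI(X^m;X^m+Z^m),\qquad\overline C_\Theta(P)=\sup_{m,\mathsf Q}I_{\mathsf Q}(0).$$
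The first is the usual information capacity. The second is the information capacity when the phase is known at both ends.

**Corollary 5.2** Under the assumptions of Theorem 5.2,
$$C_s(P|\mathbf W)=\overline C(P),\qquad S(0,P|\mathbf W)=\overline C_\Theta(P).$$
The strong converse property holds if and only if $\overline C(P)=\overline C_\Theta(P)$.

*Proof:*

A constant schedule has $I_{\mathsf Q}(u)=\frac1mI(X^m;Y^m|\Theta)\ge\frac1mI(X^m;Y^m)$ for all $u$. Hence $C_s\ge\overline C$ by (5.14). The reverse inequality follows from Fano's inequality.

A translate of a schedule is a schedule, so $F(R)=0$ for $R\ge\overline C_\Theta$. If $R<\overline C_\Theta$, then by Lemma 5.3 some set $\{I_{\mathsf Q}>R\}$ is open and nonempty, so $F(R)>0$. Thus $S(0,P|\mathbf W)=\overline C_\Theta$. The last claim follows from Theorems 2.1 and 4.1. □

**Corollary 5.3** If the noise in (5.5) is weakly mixing and satisfies (5.4), then the strong converse property holds. Moreover, for all $0\le\delta<2$ and $0\le\varepsilon<1$,
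$$S(\delta,P|\mathbf W)=C_s(\varepsilon,P|\mathbf W)=\overline C(P).$$

*Proof:* Here $G$ is trivial, so $F(R)=1$ for $R<\overline C(P)$ and $F(R)=0$ otherwise. □

**Remark 5.1** Purely nondeterministic Gaussian noise is mixing and satisfies (5.4). Corollary 5.3 therefore contains the resolvability and capacity equalities of Theorems 6.3 and 6.4 of [4]. For weakly mixing noise satisfying (5.4), it also supplies the strong converse hypothesis of Theorem 6.2 of [4]. Hence the identification capacity equals $\overline C(P)$ whenever the Fisher information condition of that theorem holds as well.

**Example 5.2** Ergodicity alone does not suffice in Corollary 5.3. Let $G=\mathbf R/\mathbf Z$, let $a$ be irrational, and let $N$ be a positive, continuous, nonconstant function on $G$. Put
$$Z_l=\sqrt{N(\Theta+la)}\,\zeta_l,$$
where the $\zeta_l$ are independent standard Gaussian variables, independent of $\Theta$. This noise is stationary and ergodic, it satisfies (5.4), and its phase is $\Theta$.

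Given a schedule, let $p_j(g)$ be the power of the $j$-th letter under $Q_g$, and put $p(g)=\frac1m\sum_{j=1}^mp_j(g-ja)$. Then $\int p\,dg\le P$. The Gaussian bound on mutual information and concavity give
$$I_{\mathsf Q}(u)\le\frac12\int_0^1\log\Big(1+\frac{p(g)}{N(g+u)}\Big)dg .$$
For every such $p$, a Gaussian schedule of length one attains equality for all $u$.

By Jensen's inequality, the mean of the right-hand side over $u$ is largest for $p\equiv P$, and in that case it does not depend on $u$. At $u=0$ it is largest for the water-filling allocation. Theorem 5.2 and Corollary 5.2 therefore give
$$C_s(P|\mathbf W)=\frac12\int_0^1\log\Big(1+\frac P{N(g)}\Big)dg\ <\ \frac12\int_0^1\log\max\Big\{1,\frac{A_P}{N(g)}\Big\}dg=S(0,P|\mathbf W),$$
where $A_P$ is determined by $\int_0^1\max\{A_P-N(g),0\}\,dg=P$. □
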